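\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\Rad}{\hat{\mathcal{R}}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Err}{\mathrm{Err}_D}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the Curvature-Dependent Rademacher Bound for Domain Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In domain generalization, a predictor is exposed to two kinds of randomness: the choice of source domains, and the choice of samples within them. Wang, Bai, Yang and Xu recently bounded the resulting error by two Rademacher complexities and two confidence terms, one of which decreases with the curvature of the representation space. Their proof imports a kernel lemma from domain adaptation, Talagrand's transport inequality and the classical Rademacher bound, and it builds a separate concentration argument for the domains. We give a proof, about one page long, that imports none of the three. Curvature enters in a single line, by reading the $\mathrm{CD}(K,\infty)$ condition at the midpoint between two domains. Both kinds of randomness are then handled by one elementary inequality. Only McDiarmid's inequality and the contraction lemma are quoted, and both confidence terms come out smaller than in the original.
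\end{abstract}

\section{Introduction}
Domain generalization asks how well a model trained on $m$ source domains, with $n$ samples from each, performs on a domain it has never seen. When domains are drawn from a meta-distribution, the quantity to control is the gap between the average risk on a fresh domain and the training risk.

For a single distribution, the answer is classical. Symmetrization bounds the expected gap by a Rademacher complexity, and a concentration inequality adds a confidence term \citep{Kol01,BBL02,BM02}. \citet{Gouk22} carried this analysis over to the two-level setting.

\citet{Wang26} then brought geometry into the problem. They assume that the representation space satisfies the curvature condition $\mathrm{CD}(K,\infty)$ with $K>0$, and that every domain has a density of squared $L^2$ norm at most $C$. Their main theorem gives a domain-level confidence term of order $\sqrt{(C-1)\ln(2/\delta)/(mK)}$. To prove it, they develop a concentration analysis specifically for the space of domains.

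This paper shows that the two levels need no separate treatment. The Rademacher argument uses the geometry of a space only through one number, the largest amount by which a single function in the class can vary. For losses evaluated at samples, this number is at most $1$. For risks evaluated at domains, it is at most $\sqrt{8\ln C/K}$: if two domains were farther apart than this, the curvature condition would give their midpoint negative relative entropy.

Our contributions are the following:
\begin{itemize}
\item We bound the variation of the risk directly from the definition of curvature, without transporting either domain to the reference measure.
\item We replace the remaining probabilistic analysis by one statement used twice. Its proof consists of one symmetrization and one bounded-difference check.
\item We obtain the full theorem of \citet{Wang26}, with $C-1$ improved to $\ln C$, with $n$ improved to $mn$ in the sample-level confidence term, and with failure probability $2\delta$ in place of $3\delta$.
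\end{itemize}
The individual devices are known, and Appendix~\ref{app:related} credits them. What we add is the shorter route to the theorem.

\section{Preliminaries}
This section records the two results that we quote, the setting, and the theorem to be proved.

\subsection{Rademacher Complexity and Two Standard Tools}
Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. For a uniformly bounded class $\mathcal U$ of real functions and a tuple of points $x=(x_1,\dots,x_N)$, the empirical Rademacher complexity is
\[
\Rad_x(\mathcal U)=E_\sigma\sup_{u\in\mathcal U}\frac1N\sum_{k=1}^N\sigma_k u(x_k).
\]
Throughout, $\delta\in(0,1)$. As is customary, all functions and suprema are taken to be measurable.

\medskip\noindent\textbf{Bounded differences} \citep{McD89}. Let $X=(X_1,\dots,X_N)$ have independent coordinates. Suppose that changing any one argument of a real function $F$ changes its value by at most $a$. Then, with probability at least $1-\delta$,
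\begin{equation}\label{eq:mcd}
F(X)\le E F(X)+a\sqrt{N\ln(1/\delta)/2}.
\end{equation}

\noindent\textbf{Contraction} (\citealp{LT91}; in this form, \citealp[Lemma~26.9]{SB14}). If $A\subset\mathbb R^N$ is bounded and $\psi_1,\dots,\psi_N:\mathbb R\to\mathbb R$ are $q$-Lipschitz, then
\begin{equation}\label{eq:contr}
E_\sigma\sup_{v\in A}\sum_{k=1}^N\sigma_k\psi_k(v_k)\le q\,E_\sigma\sup_{v\in A}\sum_{k=1}^N\sigma_k v_k.
\end{equation}
This also covers $q$-Lipschitz functions on a subset of $\mathbb R$, since they extend to $\mathbb R$ with the same constant.

\subsection{Notation and the Known Bound for Domain Generalization}
We work in the setting of \citet{Wang26}. The representation space is a compact metric space $(\mathbb Z,d)$ with a reference probability measure $\nu$. The distance $d$ is also the transport cost, which they denote by $c$. Thus
\[
W_p(\mu,\mu')^p=\inf_\gamma\int d(z,z')^p\dd\gamma(z,z'),
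\]
where $\gamma$ ranges over couplings of $\mu$ and $\mu'$. The relative entropy of a probability measure $\mu=\rho\nu$ is $\Ent(\mu)=\int\rho\ln\rho\dd\nu$, and $\Ent(\mu)=+\infty$ if $\mu$ has no density.

\begin{Definition}[Curvature Condition \citep{LV09,Sturm06}]
The space $(\mathbb Z,d,\nu)$ satisfies $\mathrm{CD}(K,\infty)$ if any two probability measures $\mu_0,\mu_1$ supported in $\operatorname{supp}\nu$ are joined by a $W_2$-geodesic $(\mu_t)_{t\in[0,1]}$ along which
\begin{equation}\label{eq:cd}
\Ent(\mu_t)\le(1-t)\Ent(\mu_0)+t\,\Ent(\mu_1)-\frac K2\,t(1-t)\,W_2(\mu_0,\mu_1)^2 .
\end{equation}
\end{Definition}

\begin{Definition}[$C$-Regular Problem]
Let $1<C<\infty$. A $C$-regular problem consists of a measurable family $\mathbb D^C$ of probability measures $D=\rho\nu$ with $\int\rho^2\dd\nu\le C$, together with a probability distribution $\mathcal P^C$ on this family. Its invariance is $\mathrm{Inv}(\mathbb Z)=1/\sqrt{C-1}$.
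\end{Definition}

Hypotheses $h\in\mathcal H$ map $\mathbb Z$ into $[0,1]$. All domains share one labeling function $f:\mathbb Z\to[0,1]$ (covariate shift). The loss $\ell$ is $q$-Lipschitz in its first argument and takes values in $[0,1]$, as does the loss $|h-f|^p$ of \citet{Wang26}. Write
\[
g_h(z)=\ell(h(z),f(z)),\qquad \phi_h(D)=\int g_h\dd D,\qquad \Phi_{\ell,\mathcal H}=\{\phi_h:h\in\mathcal H\}.
\]
The source domains $D_1,\dots,D_m$ are drawn independently from $\mathcal P^C$. Given them, the samples $z_{ij}\sim D_i$, for $i\le m$ and $j\le n$, are independent. We put $S_i=(z_{i1},\dots,z_{in})$ and let $S$ be the tuple of all $mn$ samples. The domain generalization error of the problem is
\[
\Err(h)=E_{D\sim\mathcal P^C}\,\phi_h(D)-\frac1{mn}\sum_{i,j}g_h(z_{ij}).
\]

\begin{Assumption}[Normalization of the Losses]\label{ass:lip}
For all $h\in\mathcal H$ and $z,z'\in\mathbb Z$, we have $|g_h(z)-g_h(z')|\le d(z,z')$.
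\end{Assumption}

\begin{Remark}
Assumption~\ref{ass:lip} is all we need of the kernel setting that \citet[Assumption~3]{Wang26} adopt from \citet{Redko17}. In that setting $d(z,z')=\|k_z-k_{z'}\|$, where $z\mapsto k_z$ is the feature map of a reproducing kernel Hilbert space, and $g_h$ lies in the unit ball of that space. Hence
\[
|g_h(z)-g_h(z')|=|\langle g_h,k_z-k_{z'}\rangle|\le d(z,z').
\]
The unit-ball condition is imposed inside the proof of Lemma~1 of \citet{Redko17}. \citet{Wang26} do not restate it, but they rely on its consequence $|\phi_h(D)-\phi_h(D')|\le W_1(D,D')$, which for point masses is exactly Assumption~\ref{ass:lip}. Section~\ref{sec:example} treats the case in which the normalization is dropped.
\end{Remark}

\begin{Theorem}[{Curvature-Dependent Bound \citep[Theorem~4]{Wang26}}]\label{thm:known}
Consider a $C$-regular problem on a $\mathrm{CD}(K,\infty)$ space with $K>0$, under Assumption~\ref{ass:lip}. With probability at least $1-3\delta$,
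\begin{equation}\label{eq:known}
\begin{split}
\sup_{h\in\mathcal H}\Err(h)\le{}&2\Rad_{D_1,\dots,D_m}(\Phi_{\ell,\mathcal H})+\frac{2q}m\sum_{i=1}^m\Rad_{S_i}(\mathcal H)\\
&+\mathcal O\Bigg(\sqrt{\frac{\ln(2/\delta)}n}\Bigg)+\mathcal O\Bigg(\sqrt{\frac{\ln(2/\delta)}{m\cdot\mathrm{Inv}(\mathbb Z)^2\cdot K}}\Bigg).
\end{split}
\end{equation}
\end{Theorem}

The original proof is the only one we know of. Its geometric part passes from risks to $W_1$ by the lemma of \citet{Redko17}, then to $W_2$, then to distances from $\nu$ by the triangle inequality, and then to entropies by Talagrand's inequality \citep[Theorem~6.1]{LV09}. Its probabilistic part shows that the domain-level deviation concentrates, symmetrizes its mean, shows that the domain-level complexity also concentrates, and quotes the classical Rademacher bound within each domain.

\section{Main Result}
We reach Theorem~\ref{thm:known} in three steps. We first bound how much a risk can vary between domains. Next we state a Rademacher bound that depends only on such a variation. Last, we apply that bound to the domains and to the samples.

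\subsection{Variation of the Risk on Wasserstein Space}
\begin{Theorem}[Midpoint Estimate]\label{thm:mid}
Under the hypotheses of Theorem~\ref{thm:known}, for all $h\in\mathcal H$ and $D,D'\in\mathbb D^C$,
\[
|\phi_h(D)-\phi_h(D')|\le\sqrt{8\ln C/K}.
\]
\end{Theorem}

Appendix~\ref{app:mid} proves this by setting $t=1/2$ in Eqn.~\ref{eq:cd}. Neither curvature nor transport appears again in the argument.

\subsection{One Concentration Bound for Both Levels}
\begin{Theorem}[Rademacher Bound under Bounded Oscillation]\label{thm:rad}
Let $X_1,\dots,X_N$ be independent random points of a space $\mathbb X$, not necessarily identically distributed. Let $\mathcal U$ be a uniformly bounded class of functions with $|u(x)-u(x')|\le b$ for all $u\in\mathcal U$ and $x,x'\in\mathbb X$. With probability at least $1-\delta$,
\[
\sup_{u\in\mathcal U}\frac1N\sum_{k=1}^N\big(Eu(X_k)-u(X_k)\big)\le2\Rad_{X_1,\dots,X_N}(\mathcal U)+3b\sqrt{\frac{\ln(1/\delta)}{2N}} .
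\]
\end{Theorem}

Appendix~\ref{app:rad} gives the full proof. The statement is the textbook bound with two hypotheses relaxed. The functions need not take values in a common interval of length $b$, so it applies to risks. The points need not have a common law, so it applies to all $mn$ samples at once.

\subsection{The Domain Generalization Error Bound}
\begin{Theorem}[Error Bound with Explicit Constants]\label{thm:main}
Under the hypotheses of Theorem~\ref{thm:known}, with probability at least $1-2\delta$,
\begin{equation}\label{eq:main}
\begin{split}
\sup_{h\in\mathcal H}\Err(h)\le{}&\underbrace{2\Rad_{D_1,\dots,D_m}(\Phi_{\ell,\mathcal H})+6\sqrt{\frac{\ln C\cdot\ln(1/\delta)}{mK}}}_{\text{Domain level}}\\
&+\underbrace{\frac{2q}m\sum_{i=1}^m\Rad_{S_i}(\mathcal H)+3\sqrt{\frac{\ln(1/\delta)}{2mn}}}_{\text{Sample level}} .
\end{split}
\end{equation}
In particular, Theorem~\ref{thm:known} holds with absolute constants.
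\end{Theorem}

The proof is in Appendix~\ref{app:main}.

Each brace in Eqn.~\ref{eq:main} is one use of Theorem~\ref{thm:rad}. The two complexity terms are those of Eqn.~\ref{eq:known}. The numerical constants $6$ and $3/\sqrt2$ are also the ones that the original calculation produces, so nothing is lost by shortening it. Pooling the samples removes a further step. The original proof applies a bound at level $\delta$ in each of the $m$ domains and counts these as a single event. A union bound there would cost an extra $\ln m$ under the square root, whereas the pooled sample gives one event from the start.

\section{An Example on the Normalization}\label{sec:example}
This section is not needed for the proof. It settles what remains of Theorem~\ref{thm:known} if the hypotheses of \citet{Wang26} are read without the normalization of \citet{Redko17}.

In that case, the Cauchy--Schwarz inequality still gives, for $D=\rho\nu\in\mathbb D^C$,
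\[
|\phi_h(D)-\phi_h(\nu)|=\Big|\int(g_h-\tfrac12)(\rho-1)\dd\nu\Big|\le\tfrac12\sqrt{C-1}.
\]
Appendix~\ref{app:main} therefore goes through with $b=\sqrt{C-1}$ at the domain level. This proves Eqn.~\ref{eq:known} with the constant $3\sqrt{K/2}$ in its last term.

A constant of order $\sqrt K$ is then unavoidable. Take $\mathbb Z=[-1,1]$ with the kernel $(1+z)(1+z')\in[0,4]$, which induces $d(z,z')=|z-z'|$. Let $\nu$ have density proportional to $e^{-Kz^2/2}$. This space satisfies $\mathrm{CD}(K,\infty)$, because the interval is convex and the potential is $K$-convex \citep[Theorem~5.15]{Villani03}. Let $D_+$ and $D_-$ be $\nu$ conditioned on $z>0$ and on $z<0$, each drawn with probability $1/2$. Their mean is $\nu$, and $C=2$. Take $f=0$, $\ell(y,y')=|y-y'|$, and the single hypothesis $h=\mathbf 1_{\{z>0\}}$.

Both complexity terms vanish, since the class has one element. For $m=1$, the event $D_1=D_-$ has probability $1/2$, and on it $\Err(h)=1/2$ for every $n$ and $K$. Taking $\delta=1/10$ and $n\to\infty$ shows that the last term of Eqn.~\ref{eq:known} must be at least $1/2$. So the decay in $K$ requires a normalization such as Assumption~\ref{ass:lip}.

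\section{Conclusion}
The curvature-dependent bound for domain generalization follows from one elementary Rademacher inequality, used at two levels. Curvature and invariance serve only to limit the diameter of the family of domains, and that limit can be read from the definition of curvature at a midpoint. The resulting proof is shorter than the original, quotes fewer results, and gives smaller confidence terms.

\appendix

\section{Related Work}\label{app:related}
We indicate here where each idea in the proof comes from.

\subsection{Generalization}
Bounds in terms of empirical Rademacher complexity are due to \citet{Kol01}, \citet{BBL02} and \citet{BM02}, and Theorem~\ref{thm:rad} is a routine variant of them. The device of applying bounded differences once, to the deviation minus its data-dependent penalty, goes back at least to \citet{BBL02}.

\subsection{Domain Generalization}
The closest work is \citet{Wang26}. The theorem, the setting, and the idea of using curvature to limit the influence of one domain are theirs. We also keep their splitting of the error at the true source risks. \citet{Gouk22} had earlier used a distribution-level Rademacher complexity and the complexity of the pooled sample. They also studied families of domains with bounded diameter in an integral probability metric. \citet{Redko17} compared risks by means of couplings, as we do in Appendix~\ref{app:mid}.

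\subsection{Transport Inequalities}
The midpoint step is an instance of the known inequality $W_2(\mu,\mu')^2\le\frac4K(\Ent(\mu)+\Ent(\mu'))$. \citet[Remark~1.1]{Fathi18} records its Gaussian case, and \citet{Tsuji20} derives refinements from the convexity of entropy. Midpoint arguments for concentration are older, and appear for example in the use of the Pr\'ekopa--Leindler inequality by \citet{Maurey91}.

\section{Proof of Theorem~\ref{thm:mid}}\label{app:mid}
\begin{proof}
By Jensen's inequality, every probability measure has nonnegative relative entropy, and every $D=\rho\nu\in\mathbb D^C$ satisfies
\[
\Ent(D)=\int\ln\rho\dd D\le\ln\int\rho\dd D=\ln\int\rho^2\dd\nu\le\ln C .
\]
Since $D,D'\ll\nu$, Eqn.~\ref{eq:cd} applies with $\mu_0=D$ and $\mu_1=D'$. At $t=1/2$ it gives
\[
0\le\Ent(\mu_{1/2})\le\ln C-\frac K8\,W_2(D,D')^2 .
\]
For any coupling $\gamma$ of $D$ and $D'$, Jensen's inequality and Assumption~\ref{ass:lip} give
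\[
|\phi_h(D)-\phi_h(D')|^2=\Big|\int\big(g_h(z)-g_h(z')\big)\dd\gamma\Big|^2\le\int d(z,z')^2\dd\gamma .
\]
The infimum of the right-hand side over $\gamma$ is $W_2(D,D')^2\le8\ln C/K$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rad}}\label{app:rad}
\begin{proof}
For $x\in\mathbb X^N$, set
\[
G(x)=\sup_{u\in\mathcal U}\frac1N\sum_k\big(Eu(X_k)-u(x_k)\big),\qquad F(x)=G(x)-2\Rad_x(\mathcal U).
\]
Let $X'$ be an independent copy of $X=(X_1,\dots,X_N)$. Then
\[
EG(X)\le E\sup_u\frac1N\sum_k\big(u(X_k')-u(X_k)\big)=E\sup_u\frac1N\sum_k\sigma_k\big(u(X'_k)-u(X_k)\big)\le2E\Rad_X(\mathcal U).
\]
The first step moves the expectation over $X'$ outside the supremum. The second holds because exchanging $X_k$ with $X_k'$ preserves the joint law. The third splits the supremum in two and uses the symmetry of the signs. Hence $EF(X)\le0$.

Changing one coordinate of $x$ moves each average under the suprema in $G(x)$ and $\Rad_x(\mathcal U)$ by at most $b/N$. It therefore moves $F$ by at most $3b/N$. Eqn.~\ref{eq:mcd} with $a=3b/N$ gives the claim.
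\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
(1) Apply Theorem~\ref{thm:rad} to the points $D_1,\dots,D_m$ of $\mathbb D^C$ and the class $\Phi_{\ell,\mathcal H}$. By Theorem~\ref{thm:mid}, we may take $b=\sqrt{8\ln C/K}$. With probability at least $1-\delta$, every $h$ satisfies
\begin{equation}\label{eq:A}
E_{D\sim\mathcal P^C}\,\phi_h(D)-\frac1m\sum_i\phi_h(D_i)\le2\Rad_{D_1,\dots,D_m}(\Phi_{\ell,\mathcal H})+6\sqrt{\frac{\ln C\cdot\ln(1/\delta)}{mK}} .
\end{equation}

(2) Condition on $D_1,\dots,D_m$. The $mn$ points $z_{ij}$ are then independent, and $g_h(z_{ij})$ has mean $\phi_h(D_i)$. Apply Theorem~\ref{thm:rad} to these points and the class $\mathcal G=\{g_h:h\in\mathcal H\}$, with $b=1$. With probability at least $1-\delta$, conditionally and hence unconditionally, every $h$ satisfies
\begin{equation}\label{eq:B}
\frac1m\sum_i\phi_h(D_i)-\frac1{mn}\sum_{i,j}g_h(z_{ij})\le2\Rad_S(\mathcal G)+3\sqrt{\frac{\ln(1/\delta)}{2mn}} .
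\end{equation}
By Eqn.~\ref{eq:contr} with $\psi_{ij}=\ell(\cdot,f(z_{ij}))$, and because the supremum of a sum is at most the sum of the suprema,
\[
\Rad_S(\mathcal G)\le q\,\Rad_S(\mathcal H)\le\frac qm\sum_i\Rad_{S_i}(\mathcal H).
\]

Eqns.~\ref{eq:A} and~\ref{eq:B} hold together with probability at least $1-2\delta$, and adding them gives Eqn.~\ref{eq:main}. Since $\ln C\le C-1=\mathrm{Inv}(\mathbb Z)^{-2}$ and $mn\ge n$, Eqn.~\ref{eq:known} follows.
\end{proof}

\end{document}
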